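# A constant-factor equivalence between minimax inference and convex M-estimation for Gaussian linear inverse problems on convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For iid Gaussian measurements and iid log-concave signal and noise, Advani and Ganguli argued that a well chosen convex loss and regularizer asymptotically match Bayes optimal inference. We ask how much of this equivalence survives when the measurement matrix is arbitrary and the signal components are dependent. We consider linear measurements with additive Gaussian noise. For every matrix and every compact convex set of signals, we prove that a weighted least squares loss with a convex regularizer attains the minimax mean squared error in the signal, up to a universal constant. The constant does not depend on dimension, rank or condition number. For every compactly supported prior, we also show that such estimators come arbitrarily close to, or improve on, the Bayes optimal error averaged over all lower signal-to-noise ratios. The main tool is a dimension-free matrix inequality for the Bayes error of a sum of independent signals. The regularizers are nonseparable and depend on the matrix, and we make no claim about the cost of computing them.

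## 1 Introduction

Experimental measurements seldom probe all directions of a signal equally well. Natural stimuli are correlated, microscopes blur, and tomography leaves some directions unobserved. The usual response is to minimize a data-fitting loss plus a convex regularizer. How much accuracy is lost by restricting attention to procedures of this form?

Suppose we observe an unknown signal $s^0\in\mathbb R^P$ through
$$y=Xs^0+\xi,\qquad \xi\sim\mathcal N(0,I_N),\tag{1}$$
where $X\in\mathbb R^{N\times P}$ is any nonzero matrix. Gaussian noise with a known nonsingular covariance reduces to (1) by whitening. We judge an estimator by its mean squared error (MSE) in the signal,
$$R(\hat s,s^0)=\mathbb E\,|\hat s(y)-s^0|^2 .$$
If $s^0$ has a prior $\pi$, the posterior mean has the smallest average error, which we denote by $\mathrm{MMSE}(\pi,X)$. If we know only that $s^0$ lies in a set $K$, the benchmark is the minimax error
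$$R^*(K,X)=\inf_{\hat s}\sup_{s^0\in K}R(\hat s,s^0).$$
Every prior on $K$ satisfies $\mathrm{MMSE}(\pi,X)\le R^*(K,X)$.

We compare these benchmarks with *convex M-estimators*
$$\hat s=\arg\min_s\,\big[\mathcal L_\varepsilon(y-Xs)+\sigma(s)\big],\qquad \mathcal L_\varepsilon(v)=\frac12\sum_{k=1}^J\varepsilon^{k-1}|\Pi_kv|^2 .\tag{2}$$
Here $\varepsilon>0$, and $\sigma:\mathbb R^P\to\mathbb R\cup\{+\infty\}$ is a closed proper convex function that does not depend on $y$. We require the minimizer to exist and be unique for every $y$.

The projections in (2) come from a *banding*. This is a division of the distinct nonzero singular values of $X$ into consecutive groups, listed from largest to smallest. The left singular vectors of group $k$ span a space $H_k$, and $\Pi_k$ is the orthogonal projection onto it. A single band gives ordinary penalized least squares.

Our main result, Theorem 2, uses one band per octave of singular values. It states that for every $X$ and every compact convex $K$, some estimator (2) satisfies
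$$\max_{s^0\in K}R(\hat s,s^0)\le C\,R^*(K,X)$$
with a universal constant $C$. Convexity of $K$ takes over the role that log-concavity plays in [1].

The difficulty is uniformity in $X$. Even for injective $X$, converting a bound on the prediction error $|X(\hat s-s^0)|^2$ into one on the signal error costs the squared condition number.

### 1.1 Related work and Outline

Building on [2], Advani and Ganguli [1] derived their equivalence heuristically through message passing. Their regularizer inverts a Moreau envelope. Under Gaussian noise the posterior mean can be written as penalized least squares for general designs, but the penalty need not be convex [3]. Without log-concavity, convex penalties can fall strictly short of Bayes optimal performance, both for Gaussian designs [4] and for rotationally invariant ones [5].

On the minimax side, linear estimators are near optimal for ellipsoids and for quadratically convex orthosymmetric sets under direct observation [6, 7]. For general $X$, Donoho [8] treated one linear functional of a signal in a convex set. Juditsky and Nemirovski [9] treated the whole signal, up to logarithmic factors, for the class of sets called ellitopes. For arbitrary convex sets and $X=I$, Chatterjee [10] showed that constrained least squares can be far from minimax, and Neykov [11] found the minimax rate using an estimator built from packings. To our knowledge, no earlier result gives a universal constant for the signal error with both $X$ and the convex set arbitrary.

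In Section 2 we show that (2) can imitate any rule that denoises the bands in sequence by proximal maps, and we bound the error of such rules by mutual information. Section 3 deduces a comparison with Bayesian inference for every compactly supported prior. Section 4 proves the inequality for sums of independent signals and the main theorem. It also shows that, for symmetric $K$, ordinary least squares loses at most a logarithm of the condition number. Section 5 discusses the limits of these results.

## 2 Formulations of M-estimation and Bayesian inference through sequential denoising

Fix a banding. The part of $y$ outside the range of $X$ is pure noise, and we discard it. Write $z=Xs^0$, $z_k=\Pi_kz$ and $y_k=\Pi_ky$. Subscripts such as $<k$ and $\ge k$ collect the corresponding bands. Let $Q$ be the orthogonal projection onto $\ker X$, and let $X^+$ be the pseudoinverse.

We describe a candidate signal $s$ by the linear coordinates $x_k=\Pi_kXs$ for $k\le J$ and $x_{J+1}=Qs$. If $w_k\ge d^{-2}$ for every singular value $d$ in band $k$, then
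$$|s|^2=\sum_{k\le J}|X^+x_k|^2+|x_{J+1}|^2\le\sum_{k\le J}w_k|x_k|^2+|x_{J+1}|^2.\tag{3}$$

### 2.1 From sequential denoising to M-estimation

By Moreau's theorem [12], the proximal maps of closed proper convex functions are exactly the 1-Lipschitz gradients of convex functions. We call an estimator $T$ a *sequential rule* if its coordinates have the form
$$T_k(y)=\sum_a\chi_{k,a}(y_{<k})\,F_{k,a}(y_k),\qquad k\le J,$$
and $T_{J+1}$ is a smooth bounded function of $y$. Each sum is finite, the $F_{k,a}$ are proximal maps on $H_k$, and the $\chi_{k,a}$ are smooth nonnegative weights that add to one.

Thus the well measured bands decide which proximal map to apply to the poorly measured ones. The next lemma turns the whole sequence into one convex program. Its use of separated weights is modeled on the passage from anisotropic optimal transport to triangular transport in [13].

**Lemma 1.** *Let $T$ be a sequential rule, $K$ a compact set and $\delta>0$. For all sufficiently small $\varepsilon$ there is a convex M-estimator with $R(\hat s,s^0)\le R(T,s^0)+\delta$ for all $s^0\in K$.*

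*Proof.* First replace each $F_{k,a}(v)$ by $(1-2b)\,\mathbb EF_{k,a}(v+bg)+bv$, where $g$ is standard Gaussian and $b>0$ is small. This changes $T$ by $O(b(1+|y|))$, so the change in risk is uniformly small on $K$. We may therefore assume that $T_k=\nabla_{y_k}\varphi_k(y_k;y_{<k})$, where $\varphi_k$ is smooth and
$$bI\preceq\nabla^2_{y_k}\varphi_k\preceq(1-b)I.$$
Then $(T_1,\dots,T_J)$ is a block triangular diffeomorphism. Call its inverse $Y$, and note that $Y_k$ depends only on $x_{\le k}$. Define
$$f_k(x)=\varphi_k^*\big(x_k;Y_{<k}(x)\big)-\tfrac12|x_k|^2\quad(k\le J),\qquad f_{J+1}(x)=\tfrac12\big|x_{J+1}-T_{J+1}(Y(x))\big|^2,$$
where $*$ is the convex conjugate in the first argument. Each $f_k$ is smooth, depends only on $x_{\le k}$, and satisfies $\nabla^2_{x_k}f_k\succeq bI$. For $k\le J$ we have $\nabla_{x_k}f_k=Y_k(x)-x_k$.

Fix $r>0$. In the $x$ coordinates, let $B$ be the closed ball about the origin of radius $1+\max_{|y|\le r}|T(y)|=O(1+r)$. Put
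$$\sigma=\sum_{k=1}^{J+1}\varepsilon^{k-1}f_k\ \text{ on }B,\qquad\sigma=+\infty\ \text{ outside }B.$$

*Convexity.* Multiply the Hessian of $\sigma$ on both sides by the block diagonal matrix with blocks $\varepsilon^{-(k-1)/2}I$. The $(i,j)$ block becomes
$$\sum_{k\ge\max(i,j)}\varepsilon^{k-(i+j)/2}\,\nabla_{x_i}\nabla_{x_j}f_k .$$
As $\varepsilon\to0$, only the terms with $i=j=k$ survive, uniformly on $B$. So $\sigma$ is strictly convex on $B$ for small $\varepsilon$, and (2) has a unique minimizer for every $y$.

*The minimizer.* Divide the $x_k$-gradient of the objective in (2) by $\varepsilon^{k-1}$. The stationarity equations become
$$Y_k(x)-y_k+\sum_{l>k}\varepsilon^{l-k}\nabla_{x_k}f_l(x)=0\quad(k\le J),\qquad x_{J+1}-T_{J+1}(Y(x))=0 .$$
At $\varepsilon=0$ their solution is $x=T(y)$, and their Jacobian in $x$ is block triangular and invertible. By the implicit function theorem and compactness, for small $\varepsilon$ they have solutions that tend to $T(y)$ uniformly on $|y|\le r$. These solutions lie inside $B$, so they are the minimizers.

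The event $|y|>r$ contributes at most $O(1+r^2)\,\mathbb P(|y|>r)$ to the risk, uniformly in $\varepsilon$ and in $s^0\in K$. Choose $r$ large and then $\varepsilon$ small. ∎

Worst-case guarantees for sequential rules follow from Bayesian ones.

**Lemma 2.** *For compact $K$, with $T$ ranging over sequential rules and $\pi$ over priors on $K$,*
$$\inf_T\max_{s^0\in K}R(T,s^0)=\sup_\pi\inf_T\int R(T,\cdot)\,d\pi .$$

*Proof.* Sequential rules form a convex set, and the risk is convex in $T$ and continuous in $s^0$. Hence the functions in $C(K)$ that dominate some $R(T,\cdot)$ form a convex set.

Let $v$ be the left side of the claimed identity. This convex set is disjoint from the open convex set $\{g:\max g<v\}$. A separating functional must be positive, so after normalization it is a prior $\pi$. It satisfies $\int R(T,\cdot)\,d\pi\ge v$ for all $T$. The reverse inequality is immediate. ∎

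### 2.2 From Bayesian inference to sequential denoising

Let $p$ be the density of $V+\xi$. The posterior mean of $V$ is $y+\nabla\log p(y)$, which is a proximal map when $p$ is log-concave. This fact underlies [1]. For general $p$ we replace $-\log p$ by a transport potential.

The next lemma is a short consequence of known transport theory. Its error bound follows Talagrand's argument [14], and is also an instance of Kolesnikov's inequality [15, eq. (16)].

**Lemma 3.** *For every bounded random vector $V\in\mathbb R^n$ and independent $\xi\sim\mathcal N(0,I_n)$, there is a proximal map $F$ such that:*

1. *$\mathbb E|F(V+\xi)-V|^2\le2I(V;V+\xi)$;*
2. *the residual $V+\xi-F(V+\xi)$ is standard Gaussian;*
3. *$F$ takes values in the convex hull of the support of $V$.*

*Proof.* Let $\nabla\psi$, with $\psi$ convex, be the Brenier map from $p$ to the standard Gaussian density $\gamma$. Both densities are smooth and positive on $\mathbb R^n$, so $\nabla\psi$ is a smooth diffeomorphism of $\mathbb R^n$ [16, Corollary 5]. Hence
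$$p=\gamma(\nabla\psi)\det\nabla^2\psi.\tag{4}$$
Caffarelli's theorem [17] (see [18, Theorem 1]) states that the Brenier map from $e^{-U_1}$ to $e^{-U_2}$ is 1-Lipschitz when $\nabla^2U_1\preceq I\preceq\nabla^2U_2$. It applies because $-\nabla^2\log p=I-\mathrm{Cov}(V\mid y)\preceq I$. So $F=\mathrm{id}-\nabla\psi$ is a proximal map, and claim 2 holds.

The error of $F$ is $\xi-\nabla\psi(V+\xi)$. Gaussian integration by parts, the inequality $1-t\le-\log t$, and (4) give
$$\mathbb E|\xi-\nabla\psi|^2=2\,\mathbb E\,\mathrm{tr}(I-\nabla^2\psi)\le-2\,\mathbb E\log\det\nabla^2\psi=2\big(h(V+\xi)-h(\xi)\big),$$
where $h$ is differential entropy. This proves claim 1.

For claim 3, define $Lu=\mathrm{tr}\big((\nabla^2\psi)^{-1}\nabla^2u\big)-\nabla\psi\cdot\nabla u$. Suppose $e\cdot V\le c$ almost surely, and take $u=e\cdot F$. Differentiating the logarithm of (4) along $e$ gives
$$Lu=u-e\cdot\mathbb E[V\mid y]\ge u-c.$$
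Also $L\psi=n-|\nabla\psi|^2\le n$. Since $\nabla\psi$ is onto, $\psi$ grows faster than linearly, and we may normalize it so that $\psi\ge0$.

As $u$ is Lipschitz, $u-\delta\psi$ attains its maximum for each $\delta>0$. At that point $L(u-\delta\psi)\le0$, so $u\le c+\delta n$ there. It follows that $u-\delta\psi\le c+\delta n$ everywhere. Let $\delta\to0$. ∎

The regularizer behind $F$ is $\sup_y[\psi(y)-|x-y|^2/2]$. This is the Moreau inversion of [1], applied to $\psi$.

We now apply Lemma 3 in each band, conditionally on the earlier bands. We may also leave a subspace $E\subseteq H_k$ unregularized, at a cost of $\dim E$. Let $\Pi_k^E$ project onto the orthogonal complement of $E$ in $H_k$, and define
$$c_k(\pi)=\inf_{E\subseteq H_k}\Big[\dim E+2I\big(\Pi_k^Ez;\Pi_k^Ey\mid y_{<k}\big)\Big],\qquad c_0(\pi)=\mathbb E\big|Q(s^0-\mathbb E[s^0\mid y])\big|^2,$$
$$\mathcal C(\pi)=c_0(\pi)+\sum_{k\le J}w_k\,c_k(\pi).\tag{5}$$

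**Lemma 4.** *For every compactly supported prior, $\inf_T\int R(T,\cdot)\,d\pi\le\mathcal C(\pi)$.*

*Proof.* Let $T_{J+1}$ be the posterior mean of $Qs^0$, which is smooth and bounded.

Now fix $k$ and $E$. Let $c(v)$ be the bracket in the definition of $c_k$, computed given $y_{<k}=v$. Using the identity on $E$ and Lemma 3 on its complement gives a proximal map $F_v$ whose conditional error for $z_k$ is at most $c(v)$.

The conditional law of $z_k$ has support in a fixed compact set and is continuous in $v$ in total variation. By dominated convergence, $c(v)$ and the conditional error of any fixed proximal map are continuous in $v$. Given $\delta>0$, we can therefore cover a large closed ball by finitely many open sets, on each of which one proximal map has conditional error below $c(v)+\delta$.

Add the complement of the ball to this cover, and assign it the identity map. Let $\chi_{k,a}$ be a smooth partition of unity subordinate to the cover. Convexity of the squared error gives
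$$\mathbb E|T_k-z_k|^2\le\mathbb E\,c(y_{<k})+\delta+\dim H_k\cdot\mathbb P(y_{<k}\notin\text{ball}).$$
Enlarge the ball, let $\delta\to0$, optimize over $E$, and apply (3). ∎

## 3 A comparison between Bayesian inference and M-estimation

We first fix some notation. For a bounded random vector $V$ with side information $W$, both independent of a standard Gaussian $\xi$, put
$$\Sigma(V)=\mathbb E\,\mathrm{Cov}(V\mid V+\xi,W),\qquad M(V)=\mathrm{tr}\,\Sigma(V),\qquad\mathcal I(V)=I(V;V+\xi\mid W).$$
Let $e_V(u)$ be the Bayes error for $V$ given $(\sqrt u\,V+\xi,W)$. It is nonincreasing in $u$, and
$$M(tV)=t^2e_V(t^2),\qquad2\,\mathcal I(tV)=\int_0^{t^2}e_V(u)\,du.\tag{6}$$
The second identity is the I-MMSE formula [19].

**Theorem 1.** *Give each distinct nonzero singular value of $X$ its own band. For every compactly supported prior $\pi$ and every $\delta>0$, some convex M-estimator satisfies*
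$$\int R(\hat s,\cdot)\,d\pi\le\int_0^1\mathrm{MMSE}(\pi,\sqrt u\,X)\,du+\delta.$$

*Proof.* Take $w_k=d_k^{-2}$, where $d_k$ is the singular value of band $k$, and put $w_0=0$. Then $w_k$ increases with $k$, and (3) is an equality. Choose $E=\{0\}$ in every band. The chain rule for mutual information gives
$$\sum_kw_kc_k\le\sum_k(w_k-w_{k-1})\,2I(z_{\ge k};y_{\ge k}\mid y_{<k}).$$
Let $m_k(u)$ be the Bayes error for $z_k$ given $\sqrt u\,z+\xi$. For $u\le1$, the first $k-1$ bands of this observation can be simulated from $y_{<k}$. Hence (6) gives
$$2I(z_{\ge k};y_{\ge k}\mid y_{<k})\le\int_0^1\sum_{l\ge k}m_l(u)\,du.$$
Summing, we get $\sum_kw_kc_k\le\int_0^1\sum_kw_km_k(u)\,du$. Also, $c_0$ is at most the Bayes error for $Qs^0$ at every $u\le1$. Therefore $\mathcal C(\pi)\le\int_0^1\mathrm{MMSE}(\pi,\sqrt uX)\,du$, and Lemmas 4 and 1 finish the proof. ∎

The same average over signal-to-noise ratios gives the error of causal filtering in [19]. Theorem 1 says that convexity costs no more than this average, even for sparse or dependent signals. The coefficient 1 cannot be lowered, because the integral and $\mathrm{MMSE}(\pi,X)$ both tend to the prior variance as $X\to0$.

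## 4 Obtaining a universal constant via sums of independent signals

Theorem 1 does not yet give minimax optimality, since many noise scales can contribute equally to its integral. For a uniform signal on $[-D,D]$ and $X=1$, the integral grows like $\log D$, while the minimax error is at most 1.

That example is repaired by leaving one direction unregularized. We show that a similar repair always works. After removing a few directions, the contributions of all noise scales are controlled by the Bayes error of a single convex combination of independent signals.

### 4.1 From one signal to a sum of signals

Let $(V_j,W_j)$ be independent copies of $(V,W)$. For a linear combination of the $V_j$, the side information is always the whole sequence $(W_j)$. Deleting summands can only decrease $\Sigma$ in the semidefinite order, because it is equivalent to revealing them.

The following inequality is the central step. Its proof uses projections and Hermite expansions in the manner of Fisher information proofs of the central limit theorem [20, 21]. Here, however, the noises attached to the summands are correlated.

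**Lemma 5.** *Let $0<\rho\le1$, let $m\ge1$ be an integer, and put $\tau=\rho^2+1/(m\rho^2)$. With $\Sigma=\Sigma(V)$,*
$$\Sigma\big(\rho(V_1+\dots+V_m)\big)\succeq\Sigma\,(\Sigma+\tau I)^{-1}.$$

*Proof.* Let $\xi,g_1,\dots,g_m$ be independent standard Gaussian vectors, independent of all the $(V_j,W_j)$. Define
$$\xi_j=\rho\xi+\sqrt{1-\rho^2}\,g_j,\qquad O=\Big(\rho\sum_jV_j+\xi,\ W_1,\dots,W_m\Big),$$
$$Z=\xi-\mathbb E[\xi\mid O],\qquad Z_j=\xi_j-\mathbb E[\xi_j\mid V_j+\xi_j,W_j].$$
The error in estimating the noise is minus the error in estimating the signal. So $\mathbb EZZ^\top$ is the left side of the claim, and $\mathbb EZ_jZ_j^\top=\mathbb E\,\xi_jZ_j^\top=\Sigma$.

Write $\xi=\rho\xi_j+b_j$, where $b_j$ is Gaussian and independent of $\xi_j$. Then $O$ is a function of $(V_j+\xi_j,W_j)$ and of variables that are jointly independent of $(V_j,W_j,\xi_j)$. Hence $\mathbb E[Z_j\mid O]=0$, and
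$$\mathbb EZZ_j^\top=\mathbb E\,\xi Z_j^\top=\rho\Sigma.$$

Next let $G(x)=\mathbb E[Z_j\mid\xi_j=x]$, with Hermite components $G_d$ of degree $d$. We have $G_0=0$, $G_1(x)=\Sigma x$ and $\sum_d\mathbb EG_dG_d^\top\preceq\Sigma$. For $i\ne j$, the vectors $Z_i$ and $Z_j$ are independent given $(\xi_i,\xi_j)$, and $\mathbb E\,\xi_i\xi_j^\top=\rho^2I$. Mehler's formula gives
$$\mathbb EZ_iZ_j^\top=\sum_{d\ge1}\rho^{2d}\,\mathbb EG_dG_d^\top\preceq\rho^2\Sigma^2+\rho^4\Sigma.$$
Therefore $\bar Z=(m\rho)^{-1}\sum_jZ_j$ satisfies
$$\mathbb EZ\bar Z^\top=\Sigma,\qquad\mathbb E\bar Z\bar Z^\top\preceq\Sigma(\Sigma+\tau I).$$
With $B=(\Sigma+\tau I)^{-1}$, we conclude that
$$0\preceq\mathbb E(Z-B\bar Z)(Z-B\bar Z)^\top\preceq\mathbb EZZ^\top-\Sigma B.\qquad∎$$

For $m=\rho^{-4}$, the lemma says that summation amplifies the small eigenvalues of the error matrix by a factor of order $\sqrt m$, in any dimension.

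To use all scales at once, fix a sequence $(a_j)$ in which, for each $l\ge1$, exactly $4^l$ terms equal $8^{-l}$. Then $\sum_ja_j=1$ and $\sum_ja_j^2=1/15$. We call
$$\tilde V=\sum_ja_jV_j$$
the *blend* of $V$. Blending commutes with linear maps, and it preserves membership in a closed convex set. We write $\tilde\pi$ for the law of the blend of $s^0\sim\pi$.

**Lemma 6.** *If $\Sigma(\tilde V)\preceq\frac12I$, then $2\,\mathcal I(V)\le128\,M(\tilde V)$.*

*Proof.* Let $\Sigma_l=\Sigma(32^{-l/2}V)$. Apply Lemma 5 to $32^{-l/2}V$ with $\rho=2^{-l/2}$ and $m=4^l$, so that $\tau=2^{1-l}$. The resulting sum has $4^l$ terms with coefficient $8^{-l}$, so it is a part of $\tilde V$. Hence
$$\Sigma_l(\Sigma_l+\tau I)^{-1}\preceq\Sigma(\tilde V)\preceq\tfrac12I.$$
This forces $\Sigma_l\preceq\tau I$, and then $\Sigma_l\preceq2\tau\,\Sigma(\tilde V)$. By (6),
$$2\,\mathcal I(V)\le\sum_{l\ge1}32^{1-l}e_V(32^{-l})=32\sum_{l\ge1}\mathrm{tr}\,\Sigma_l\le32\sum_{l\ge1}2^{2-l}M(\tilde V)=128\,M(\tilde V).\qquad∎$$

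We will enforce the hypothesis of Lemma 6 by contracting some directions. The next lemma bounds the cost of doing so.

**Lemma 7.** *For every linear map $A$ with $\|A\|\le1$, we have $M(A\tilde V)\le64\,M(\tilde V)$.*

*Proof.* The coefficients of $8\tilde V$ include those of $\tilde V$, counted with multiplicity. So $8\tilde V=V'+V''$, where $V'$ is a copy of $\tilde V$ and $V''$ uses the remaining summands. The two are independent given the side information. For any linear map $B$, the chain rule gives
$$\mathcal I(8B\tilde V)-\mathcal I(B\tilde V)=I\big(V'';\,B(V'+V'')+\xi\mid(W_j)\big).$$
If $\|B\|\le1$, the observation on the right can be simulated from the one with $B=I$: apply $B$ and add independent $\mathcal N(0,I-BB^\top)$ noise. So the right side is at most its value at $B=I$. Taking $B=A/8$ and using (6),
$$\tfrac{63}{128}M(A\tilde V)\le\mathcal I(A\tilde V)-\mathcal I(A\tilde V/8)\le\mathcal I(8\tilde V)-\mathcal I(\tilde V)\le\tfrac{63}{2}M(\tilde V).\qquad∎$$

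We can now split any bounded signal into a part of low dimension and a part of low information.

**Lemma 8.** *Let $H$ be a subspace of the space in which $V$ takes values. There is a subspace $E\subseteq H$ such that*
$$\dim E+2\,\mathcal I(\Pi^EV)\le8320\,M(\tilde V),$$
*where $\Pi^E$ projects onto the orthogonal complement of $E$ in $H$.*

*Proof.* Let $\Pi$ project onto $H$. Over symmetric operators $0\prec S\preceq I$ on $H$, minimize
$$\Phi(S)=\mathcal I(S^{1/2}\Pi\tilde V)-\tfrac14\log\det S.$$
A minimizer exists because $\Phi$ is continuous and tends to infinity as $\det S\to0$. At the minimizer, put $A=S^{1/2}\Pi$ and $\tilde\Sigma=\Sigma(A\tilde V)$.

The matrix I-MMSE formula [22] states that the gradient of $S\mapsto I(U;S^{1/2}U+\xi)$ is $\frac12\mathbb E\,\mathrm{Cov}(U\mid S^{1/2}U+\xi)$. Since $\tilde V$ is bounded, we may average this formula over the side information. We obtain
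$$\nabla\Phi(S)=-\tfrac12S^{-1/2}\big(\tfrac12I-\tilde\Sigma\big)S^{-1/2}.$$
Every negative semidefinite direction is feasible, so $\tilde\Sigma\preceq\frac12I$. The direction $I-S$ is also feasible, so
$$\mathrm{tr}\big[(\tfrac12I-\tilde\Sigma)(S^{-1}-I)\big]\le0.$$
Both factors are positive semidefinite, so their product vanishes. Thus $\tilde\Sigma=\frac12I$ on $E=\mathrm{range}(I-S)$, which gives $\dim E\le2M(A\tilde V)$.

On the complement of $E$ we have $S=I$, so $\Pi^EV=\Pi^EAV$. Data processing and Lemma 6 give
$$2\,\mathcal I(\Pi^EV)\le2\,\mathcal I(AV)\le128\,M(A\tilde V).$$
Add the two bounds and apply Lemma 7, noting that $130\cdot64=8320$. ∎

### 4.2 From sums of signals to minimax inference

The *dyadic banding* groups the singular values by the intervals $(2^{-i}\|X\|,\,2^{1-i}\|X\|]$ for $i\ge1$, and discards empty groups. If band $k$ comes from interval $i$, set $w_k=4^i/\|X\|^2$. Then
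$$d^{-2}\le w_k\le4d^{-2}\ \text{ for every $d$ in band }k,\qquad w_{k+1}\ge4w_k.\tag{7}$$

**Theorem 2.** *Consider model (1) with any nonzero $X$ and the dyadic banding, and let $C=45000$.*

1. *For every compactly supported prior $\pi$, some convex M-estimator satisfies*
$$\int R(\hat s,\cdot)\,d\pi\le C\cdot\mathrm{MMSE}(\tilde\pi,X).$$
2. *For every nonempty compact convex $K$, some convex M-estimator satisfies*
$$\max_{s^0\in K}R(\hat s,s^0)\le C\sup_{\pi\text{ on }K}\mathrm{MMSE}(\pi,X)\le C\,R^*(K,X).$$
3. *For every such $K$, the functional (5) determines the minimax error up to the same constant:*
$$R^*(K,X)\le\sup_{\pi\text{ on }K}\mathcal C(\pi)\le C\,R^*(K,X).$$

*Proof.* We first show that every compactly supported prior satisfies
$$\mathcal C(\pi)\le44374\cdot\mathrm{MMSE}(\tilde\pi,X).\tag{8}$$
Let $\tilde s=\sum_ja_js_j$, with $s_j$ independent draws from $\pi$. Let $\Delta=\tilde s-\mathbb E[\tilde s\mid X\tilde s+\xi]$ be its Bayes error vector.

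Fix $k$, and apply Lemma 8 with $V=z_{\ge k}$, $W=y_{<k}$ and $H=H_k$. Here $\tilde V=\Pi_{\ge k}X\tilde s$, and the lemma gives $c_k(\pi)\le8320\,M(\tilde V)$.

The side information determines $\sum_ja_jW_j$. This sum equals $\Pi_{<k}X\tilde s$ plus independent Gaussian noise of covariance $I/15$. By adding more noise and appending $\tilde V+\xi$, we can simulate the full measurement $X\tilde s+\xi$. Therefore
$$c_k(\pi)\le8320\,\mathbb E|\Pi_{\ge k}X\Delta|^2.$$
The same prior $\tilde\pi$ appears for every band, so these bounds can be added. By (7),
$$\sum_kw_k|\Pi_{\ge k}X\Delta|^2\le\frac43\sum_kw_k|\Pi_kX\Delta|^2\le\frac{16}3\,|(I-Q)\Delta|^2.$$

For the kernel, reveal all summands of $\tilde s$ except one with coefficient $1/8$. That summand is observed at a lower signal-to-noise ratio than in (1), so $\mathbb E|Q\Delta|^2\ge c_0(\pi)/64$. Since $8320\cdot16/3<44374$, this proves (8).

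If $\pi$ is a point mass or $K$ is a point, take $\sigma$ to be zero at that point and infinite elsewhere. Otherwise the right sides of claims 1 and 2 are positive. The gap between 44374 and $C$ then absorbs the arbitrarily small losses in the lemmas.

Claim 1 follows from (8) and Lemmas 4 and 1. If $\pi$ is supported on $K$, then so is $\tilde\pi$. Lemmas 2 and 4 and inequality (8) therefore give
$$R^*\le\inf_T\max_KR(T,\cdot)\le\sup_{\pi\text{ on }K}\mathcal C(\pi)\le44374\sup_{\pi\text{ on }K}\mathrm{MMSE}(\pi,X)\le44374\,R^*.$$
This proves claim 3, and Lemma 1 gives claim 2. ∎

### 4.3 From weighted to ordinary least squares

If the loss must be the negative log-likelihood, we can prove a weaker bound. Let $\kappa$ be the ratio of the largest to the smallest nonzero singular value of $X$.

**Theorem 3.** *Let $K=-K$ be nonempty, compact and convex, and let $n=\lceil\log_2(2\kappa^2)\rceil$. There is a convex $\sigma$ such that the unique minimizer of $\frac12|y-Xs|^2+\sigma(s)$ satisfies $\max_KR(\hat s,\cdot)\le18\,n\,R^*(K,X)$.*

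*Proof.* Assume $K$ is not a point, so that $R^*>0$. Use a single band and fix a prior on $K$. Let $F$ be the map of Lemma 3 for $V=z$, and put $Z_0=F(y)-z$.

By that lemma, $Z_0\in2XK$, and $Z_0$ is a difference of two standard Gaussian vectors. Cauchy–Schwarz gives $\mathbb Ee^{v\cdot Z_0}\le e^{2|v|^2}$ for all $v$. With fresh standard Gaussian vectors $g_i$, define
$$Z_{i+1}=\mathbb E\big[Z_i\mid Z_i/\sqrt8+g_i\big].$$
Each $Z_i$ lies in $2XK$ and, by Jensen's inequality, obeys the same exponential bound.

We use the entropy inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$. Take $\mu$ and $\nu$ to be the posterior and prior laws of $Z_i$, and $f(x)=x\cdot Z_{i+1}/4$. Averaging over the observation and using (6), we get
$$\tfrac18\,\mathbb E|Z_{i+1}|^2\le I\big(Z_i;Z_i/\sqrt8+g_i\big)\le\tfrac1{16}\,\mathbb E|Z_i|^2.$$
Thus $\mathbb E|X^+Z_n|^2\le\kappa^22^{-n}\,\mathbb E|X^+Z_0|^2\le\frac12\mathbb E|X^+Z_0|^2$.

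Since $Z_i/\sqrt8\in XK$, the Bayes error for $X^+Z_i/\sqrt8$ is at most $R^*$. By orthogonality,
$$\mathbb E|X^+Z_i|^2-\mathbb E|X^+Z_{i+1}|^2=\mathbb E|X^+(Z_i-Z_{i+1})|^2\le8R^*.$$
Summing over $i<n$ gives $\mathbb E|X^+Z_0|^2\le16nR^*$. The posterior mean of the kernel component adds at most $R^*$. So every prior on $K$ admits a sequential rule with error at most $(16n+1)R^*$. Lemmas 2 and 1 finish the proof. ∎

## 5 Discussion

Under additive Gaussian noise, convex M-estimation loses at most a universal factor in worst-case signal error over a compact convex set, whatever the measurement matrix. The proof also identifies the reason. Any prior that is hard for convex M-estimators has a blend that is hard for all estimators, and a convex set that supports a prior also supports its blend.

Convexity of $K$ cannot be dropped, and $\tilde\pi$ cannot be replaced by $\pi$ in Theorem 2. To see this, take $N=P=X=1$ and $s^0=\pm D$ with equal probability. The Bayes and minimax errors vanish as $D\to\infty$. For any estimator (2), however, the residual $r(y)=y-\hat s(y)$ is nondecreasing, and the error is $\xi-r(s^0+\xi)$. If $r(0)\ge0$, the risk at $D$ is at least $\mathbb E[\xi^2;-D<\xi<0]$, which tends to $1/2$. If $r(0)\le0$, the same bound holds at $-D$.

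The generality of these results has a price relative to [1]. The equivalence holds up to a constant, which we have not tried to optimize. The regularizer is nonseparable and depends on $X$ as well as on the set or prior. The parameter $\varepsilon$ may need to be very small, and evaluating the regularizer may be expensive. The theorems therefore describe the statistical reach of convex M-estimation and do not supply a fast algorithm.

Two questions remain open. We do not know whether the logarithm in Theorem 3 is necessary. If it is, then attaining the minimax rate would require a loss other than the negative log-likelihood, even for Gaussian noise. We also do not know whether Theorem 2 extends to the nonlinear log-concave channels of [1], since Lemmas 3 and 5 both rely on Gaussian noise.
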